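\documentclass[12pt]{article}
\usepackage[margin=.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[boxruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\one}{\mathbf{1}}
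\newcommand{\be}{\mathbf{e}}
\newcommand{\bt}{\boldsymbol{\tau}}

\title{Sequential Synthetic Difference in Differences with Many Small Cohorts: Oracle Equivalence and the Cost of Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Arkhangelsky and Samkov (2024) show that Sequential Synthetic Difference in Differences is asymptotically equivalent to an oracle regression on the unobserved factors, for a fixed number of periods and of large cohorts. We allow any number of cohorts $J$ and periods $T$, any cohort sizes, and unknown serial correlation. We replace the ridge weights with instrumental variable weights and bound the distance to the oracle in finite samples, for every linear summary of the treatment effects. Let $S$ be the strength of the weakest factor in units of noise. Computed from cohort averages, our estimator is at distance of order at most $(J+T)/S$, and in the worst case no estimator based on these averages does better. Computed from two halves of each cohort, it is at distance of order at most $\sqrt{J+T}/S+\rho$, where $\rho$ measures how much the loadings differ between the halves. Two units per cohort are enough. The first term cannot be improved, and when $T\lesssim J$, uniform oracle equivalence is attainable if and only if the smaller of the two bounds vanishes.
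\end{abstract}

\noindent\textbf{Keywords}: staggered adoption, synthetic control, interactive fixed effects, weak factors, instrumental variables, minimax bounds.

\noindent\textbf{JEL Codes}: C21, C23, C26, C38.

\newpage
\section{Introduction}

Policies are often adopted by different units at different dates, and the usual way to evaluate them rests on parallel trends. Interactive fixed effects weaken this assumption, at the price of factors and loadings that nobody observes. \citet{AS}, henceforth AS, show that this price can be zero to first order. Their Sequential SDiD estimator averages the data within adoption cohorts, applies a ridge version of Synthetic Difference in Differences \citep{SDID} to one treated cell at a time, and imputes that cell before moving on. Their main theorem says that the result is asymptotically equivalent to an oracle OLS estimator that is given the factors and the loadings.

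The theorem holds the number of periods $T$ and the number of cohorts $J$ fixed, and each cohort grows in proportion to the sample size $n$. The weakest factor must have strength $\sigma\gg n^{-1/2}$, and the ridge parameter must satisfy $n^{-1/2}\ll\eta\ll(n^{-1/2}\sigma^3)^{1/4}$. AS name large cohorts as the first limitation of their analysis. Their proof is an induction over the imputation steps, and it does not control the error when the number of steps grows.

We remove the restrictions on $J$, $T$ and the cohort sizes, and we find how strong the factors then have to be. Our estimator keeps the sequential double differences of AS but obtains the weights from an exactly identified instrumental variable (IV) regression. Given the number of factors, it has no tuning parameter. The table summarizes the upper bounds. Here $S:=\sqrt n\,\sigma$, distance is measured on the scale of the oracle's standard error, and $\rho$ is the difference in loadings between two halves of the cohorts, relative to the variation across cohorts.
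\begin{center}
\begin{tabular}{llll}
\hline
Result & Data & Design & Distance to the oracle\\
\hline
AS, Theorem 3.1 & cohort averages & fixed $J,T$; $n_j\sim n$ & $o(1)$ if $S\to\infty$\\
Theorem \ref{th:agg} & cohort averages & any $J,T$; $n_j\ge1$ & $(J+T)/S$\\
Theorem \ref{th:split} & half-cohort averages & any $J,T$; $n_j\ge2$ & $\sqrt{J+T}/S+\rho$\\
\hline
\end{tabular}
\end{center}

Theorem \ref{th:lower} shows that the gap between the last two rows belongs to the problem itself. Every estimator based on cohort averages needs $S\gg J+T$ in the worst case. This includes Sequential SDiD, whatever its penalty. Estimators that use the unit-level data need $S\gg\sqrt{J+T}$, and unless $S\gg J$ they also need $\rho\to0$. Aggregation is therefore harmless with a few large cohorts and costly with many small ones. In the cohort averages, a small change in a factor can be offset by a change in the covariance of the errors. Two units from the same cohort share the factor but have independent errors, and this separates the two.

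The main step in the upper bounds is an exact description of the sequential procedure. Its output solves a single system of moment conditions for the whole panel (Proposition \ref{pr:seq}). We analyze this system directly, so no constant depends on the number of imputation steps.

Our results relate to three strands of the literature. First, they extend the oracle theory of AS, which in the absence of factors reduces to the imputation estimator of \citet{BJS}. The ingredients of our estimator are familiar. Removing factors by IV in short panels goes back to \citet{HNR}; see \citet{CT} for staggered adoption and \citet{Fry} for synthetic control. \citet{Deaton} treats cohort averages as measurements with error. Split-sample IV is due to \citet{AK} and is used for weak factors by \citet{AM}. Exchanging the roles of the two halves is cross-fitting \citep{DML}. Proposition \ref{pr:seq} is a multi-factor analog of the actuarial result that the chain ladder method solves the marginal sum equations \citep{SW}.

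Second, there is recent work on matrix completion in large staggered panels. Building on the tall and wide decompositions of \citet{BaiNg}, which we also use for our instruments, \citet{YW} obtain efficient inference for single entries under i.i.d.\ Gaussian noise. \citet{XYW} allow heteroskedasticity. \citet{BBK} bound the mean squared error for bilinear forms, optimally up to constants and rank and logarithmic factors. These three papers assume that the errors are independent across all cells. We allow unknown serial correlation, as AS do, and Theorem \ref{th:lower} shows that this changes what can be done with a single matrix of outcomes. We also match the oracle itself for all linear summaries, including event-study averages, which are not bilinear forms. Our bounds involve no incoherence condition, condition number, or logarithm. On the other hand, those papers need no replication within rows, and they allow growing rank and small control blocks.

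Third, serial correlation and heteroskedasticity are known to bias least squares in models with interactive effects \citep{Bai}. The usual corrections rely on serial correlations that decay with the lag. Our lower bound shows that when the covariance matrices are only assumed to be bounded, no correction based on cohort averages works uniformly. The construction is a quantitative version of the failure of identification in Gaussian errors-in-variables models \citep{Reiersol}.

Our analysis has limitations. The constants depend on the number of factors and on a bound for the oracle's variance. The lower bounds are worst-case statements, proved for one factor and equal cohort sizes, and a particular summary in a particular model can be easier. When $T\gg J$ and $\rho$ does not vanish, our upper and lower bounds for unit-level data do not meet. Finally, we do not study inference below the threshold, where bias-aware methods in the spirit of \citet{AWZ} are the natural tool.

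Section \ref{sec:method} describes the model and the estimator, Section \ref{sec:theory} states the results, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\paragraph{Notation:} We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. $\Pi_A$ is the orthogonal projection on a subspace $A$, or on the column space $\col(A)$ of a matrix $A$. Sets in subscripts select rows and columns, $\be_j$ is a coordinate vector, and $\one$ is a vector of ones. The relations $a\lesssim b$ and $a\ll b$ mean $a=O(b)$ and $a=o(b)$, and $a\sim b$ means $a\lesssim b\lesssim a$. The positive constants $c$ and $C$ can change from line to line and depend only on the numbers $r$ and $\kappa$ defined below.

\section{Methodology}\label{sec:method}

\subsection{Setup}

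There are $n$ units, observed for $T$ periods and divided into $J$ cohorts. Cohort $j$ has $n_j$ units and share $\pi_j:=n_j/n$, and all its units adopt the treatment at date $A_j\in\{2,\dots,T,\infty\}$. Several cohorts may have the same date, so a cohort can be a state or a covariate cell within an adoption group. The first adoption date is $t_0:=\min_jA_j\le T$. For each period $t$ we define the control cohorts and the earlier periods:
\[
\sC_t:=\{j:A_j>t\},\qquad \sB_t:=\{1,\dots,t-1\}.
\]
The model is that of AS. We condition throughout on everything except the errors.

\begin{assumption}[Interactive Fixed Effects]\label{as:model}
The outcomes $y_i\in\R^T$ of unit $i$ in cohort $j$ satisfy
\[
y_{i,t}=\alpha_i+\beta_t+\theta_i^\top\psi_t+\tau_{i,t}\,1\{t\ge A_j\}+\epsilon_{i,t},\qquad\theta_i,\psi_t\in\R^r .
\]
The vectors $\epsilon_i\in\R^T$ have mean zero and are independent across units.
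\end{assumption}

Let $Y$ be the $J\times T$ matrix whose $j$th row is $\sqrt{\pi_j}$ times the average of $y_i$ in cohort $j$. Let $s:=(\sqrt{\pi_1},\dots,\sqrt{\pi_J})^\top$, and call a matrix \emph{two-way} if it has the form $f\one^\top+sg^\top$. Then
\begin{equation}\label{eq:agg}
Y=X^\star+\bt+E,\qquad X^\star=F+L,\qquad L_{j,t}:=\sqrt{\pi_j}\,(\theta_j-\bar\theta)^\top(\psi_t-\bar\psi).
\end{equation}
Here $F$ is two-way, $\theta_j$ is the average loading in cohort $j$, $\bar\theta:=\sum_j\pi_j\theta_j$, and $\bar\psi$ is the time average of $\psi_t$. The matrices $\bt$ and $E$ hold the effects and the errors, averaged and scaled in the same way as $Y$. The operator $\cP$ keeps the untreated cells of a matrix and sets the treated ones to zero, so that $\cP\bt=0$.

A \emph{contrast} is a nonrandom matrix $M$ with $\cP M=0$ and $\|M\|_F=1$. Our targets are the numbers $\langle M,\bt\rangle$. Up to scale, they include the effect in one cell, the event-study average at any horizon, and the average over all treated cells.

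\subsection{Estimator}

Algorithm \ref{alg} takes a matrix of outcomes $Y$ and a second matrix $\check Y$, which is used only to build instruments. To \emph{center} a block of a matrix means to project the corresponding part of $s$ out of its columns and $\one$ out of its rows. If a linear system in the algorithm is singular, we set the output to zero.

\begin{algorithm}[t]
\KwData{Matrices $Y$ and $\check Y$, number of factors $r$}
\KwResult{Matrix of estimates $\hat\bt(Y;\check Y)$, equal to zero on untreated cells}
Let $Z$ consist of $s$ and the top $r$ left singular vectors of the centered block $\check Y_{\cdot,\sB_{t_0}}$\;
Let $W$ consist of $\one/\sqrt T$ and the top $r$ right singular vectors of the centered block $\check Y_{\sC_T,\cdot}$\;
\For{$t=t_0,\dots,T$}{
Find $\lambda_0\in\R$ and $\lambda\in\col(W_{\sB_t})$ such that
\[
\one^\top\lambda=1,\qquad Z_{\sC_t}^\top\bigl(Y_{\sC_t,t}-Y_{\sC_t,\sB_t}\lambda-\lambda_0s_{\sC_t}\bigr)=0;
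\]

For each $j\notin\sC_t$, estimate $\hat\bt_{j,t}:=Y_{j,t}-Y_{j,\sB_t}\lambda-\lambda_0s_j$\;
For each $j\notin\sC_t$, impute $Y_{j,t}:=Y_{j,t}-\hat\bt_{j,t}$\;
}
\caption{Instrumented Sequential SDiD}\label{alg}
\end{algorithm}

Each period requires $r+2$ linear equations in $r+2$ unknowns. Because $s$ is one of the instruments, $\lambda_0$ is the average, over the control units, of the difference between period $t$ and its synthetic counterpart. The estimate is thus a double difference, as in AS, and the row $Y_{j,\sB_t}$ includes the values imputed earlier.

We use the algorithm in two ways. The \emph{aggregate estimator} is $\hat\bt^{agg}:=\hat\bt(Y;Y)$.

The \emph{split estimator} requires $n_j\ge2$. Order the units of each cohort without looking at the outcomes. Half 1 consists of the first $\lfloor n_j/2\rfloor$ units and half 2 of the last $\lfloor n_j/2\rfloor$. For $h=1,2$, define $Y^h$ like $Y$, but with weight $2/n_j$ on each unit in half $h$ and, if $n_j$ is odd, weight $1/n_j$ on the middle unit. Define $\check Y^h$ like $Y$, using the simple average over the other half. Then $Y=(Y^1+Y^2)/2$, and $\check Y^h$ is independent of $Y^h$. We set
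\[
\hat\bt^{split}:=\tfrac12\bigl(\hat\bt(Y^1;\check Y^1)+\hat\bt(Y^2;\check Y^2)\bigr).
\]

If $r$ is unknown, we replace it with $\hat r$, the number of singular values of the centered block $Y_{\cdot,\sB_{t_0}}$ that exceed a threshold $\eta$.

\subsection{Inference}\label{sec:inf}

For matrices $Z$ and $W$, let $\cT(Z,W)$ be the linear space of all $J\times T$ matrices of the form $Zb^\top+aW^\top$. Fitting an element of this space to the untreated cells by least squares, and taking residuals in the treated cells, gives an estimate of $\langle M,\bt\rangle$ that is linear in the data. Let $\hat\Gamma^h$ be its matrix of coefficients when $(Z,W)$ are the instruments built from $\check Y^h$, and let $\hat\Gamma^h_j\in\R^T$ be the $j$th row. Let $\hat v^h_j$ be the sample variance, with the usual degrees-of-freedom correction, of $y_i^\top\hat\Gamma_j^h$ over the $\lceil n_j/2\rceil$ units of cohort $j$ that enter $Y^h$. Our confidence interval is
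\begin{equation}\label{eq:ci}
\langle M,\hat\bt^{split}\rangle\pm q_{1-\alpha/2}\sqrt{\hat v/n},\qquad \hat v:=\tfrac12\sum_{h,j}\hat v_j^h ,
\end{equation}
where $q_{1-\alpha/2}$ is a standard normal quantile. It needs three units per cohort and no estimate of a $T\times T$ covariance matrix.

\section{Theoretical Analysis}\label{sec:theory}

We first define the oracle and describe what Algorithm \ref{alg} computes. We then bound the distance between the two, and finally ask whether any estimator can come closer.

\subsection{The oracle and the sequential representation}

Let $L=UDV^\top$ be the compact singular value decomposition, and put $\bar U:=[s,U]$, $\bar V:=[\one/\sqrt T,V]$ and $\cT:=\cT(\bar U,\bar V)$. The oracle of AS includes cohort and period effects, the true loadings interacted with period dummies, and the true factors interacted with cohort dummies. In our notation it is
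\[
\hat X^{OLS}:=\argmin_{X\in\cT}\|\cP(Y-X)\|_F,\qquad\hat\bt^{OLS}:=(I-\cP)(Y-\hat X^{OLS}).
\]

\begin{assumption}[Bounded Oracle Variance]\label{as:kappa}
The matrix $L$ has rank $r\ge1$, and $\|X\|_F^2\le\kappa\|\cP X\|_F^2$ for all $X\in\cT$.
\end{assumption}

We denote the $r$th singular value of $L$ by $\sigma$ and set $S:=\sqrt n\,\sigma$. To interpret $\kappa$, write $\langle M,\hat\bt^{OLS}-\bt\rangle=\langle\Gamma,E\rangle$, where $\Gamma$ is the oracle's matrix of coefficients. Under white noise the variance of this error is $\|\Gamma\|_F^2/n$. We always have $\|\Gamma\|_F\ge1$, and the smallest valid $\kappa$ is the maximum of $\|\Gamma\|_F^2$ over contrasts (Appendix \ref{app:ols}). Assumption \ref{as:kappa} is thus Condition 2 in the theorem of AS, stated for all contrasts. It forces the never-treated units and the periods before $t_0$ each to have share at least $1/\kappa$. It does not restrict the largest singular value of $L$, and it allows single cohorts or periods to have high leverage.

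The oracle's residuals on the untreated cells are orthogonal to $\bar U$ and $\bar V$. Algorithm \ref{alg} solves similar moment conditions, with the instruments in place of $\bar U$ and $\bar V$ and with the nonlinear factor model in place of $\cT$.

\begin{prop}\label{pr:seq}
Let $X=f\one^\top+sg^\top+\tilde U\tilde D\tilde V^\top$, where $\tilde D$ is an invertible $r\times r$ matrix. Suppose that
\begin{equation}\label{eq:moments}
Z^\top\cP(Y-X)=0,\qquad\cP(Y-X)\,W=0,
\end{equation}
and that $Z_{\sC_t}^\top[s,\tilde U]_{\sC_t}$ and $W_{\sB_t}^\top[\one,\tilde V]_{\sB_t}$ are invertible for $t_0\le t\le T$. Then every system in Algorithm \ref{alg} has a unique solution, and the output is $(I-\cP)(Y-X)$.
\end{prop}

\subsection{Instrumented Sequential SDiD vs.\ OLS}

We measure the distance between an estimator and the oracle by
\[
d_M(\hat\bt):=\E\min\bigl\{1,\ \sqrt n\,|\langle M,\hat\bt-\hat\bt^{OLS}\rangle|\bigr\}.
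\]
\emph{Oracle equivalence} means $d_M\to0$, that is, $\langle M,\hat\bt-\hat\bt^{OLS}\rangle=o_p(n^{-1/2})$. With $J$ and $T$ fixed, this is the conclusion of AS. In a large panel it is more demanding. For example, if a fixed share of all cells is treated, the two estimates of the overall average effect must differ by $o_p((nT)^{-1/2})$.

\begin{assumption}[Regularity of Errors]\label{as:subg}
For all $i$ and $x\in\R^T$, $\E\exp(x^\top\epsilon_i)\le\exp(\|x\|^2/2)$.
\end{assumption}

The scale in this assumption is a normalization. It covers Gaussian errors with arbitrary unit-specific covariance matrices whose eigenvalues are at most one. Serial correlations need not be stationary or decay with the lag.

\begin{theorem}[Cohort averages]\label{th:agg}
Suppose \eqref{eq:agg} and Assumption \ref{as:kappa} hold. For every matrix $E$ with $\|\cP E\|_{op}\le c\sigma$,
\begin{equation}\label{eq:det}
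\|\hat\bt^{agg}-\hat\bt^{OLS}\|_F\le C\,\frac{\|\cP E\|_{op}^2}{\sigma}.
\end{equation}
Also, $\hat r=r$ whenever $\|\cP E\|_{op}<\eta\le\sigma/(2\sqrt\kappa)$. If Assumptions \ref{as:model} and \ref{as:subg} hold as well, then for every contrast $M$,
\[
d_M(\hat\bt^{agg})\le C\,\frac{J+T}{S}.
\]
\end{theorem}

This already covers the setting of AS, with no tail condition on the errors. There, $J$ and $T$ are fixed, the shares $\pi_j$ are bounded away from zero, and the covariance matrices of the cohort-average errors, multiplied by $n$, have nonsingular limits. The loadings in $\sC_T$ and the factors in $\sB_{t_0}$ affinely span $\R^r$, and every oracle estimate has variance $O(1/n)$. The demeaned blocks of interactive effects used at each step have $r$th singular value $\tilde\sigma\gg n^{-1/2}$. These are Conditions 1--3 of their Theorem 3.1, for the cohorts and periods that enter their Algorithm 2.

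\begin{corollary}\label{cor:AS}
Under these conditions, $\|\hat\bt^{agg}-\hat\bt^{OLS}\|_F=O_p(1/(n\tilde\sigma))=o_p(n^{-1/2})$. The same holds with $\hat r$ in place of $r$ for any $n^{-1/2}\ll\eta\ll\tilde\sigma$.
\end{corollary}

Condition 4 of AS, the window for $\eta$, thus disappears when $r$ is known and becomes wider when it is not.

The next theorem is our main upper bound. Let $G:=\sum_j\pi_j(\theta_j-\bar\theta)(\theta_j-\bar\theta)^\top$. Each of the matrices $Y^1,Y^2,\check Y^1,\check Y^2$ has its own weighted average loadings $\theta_j'$. We define the \emph{imbalance} $\rho$ by
\[
\rho^2:=\max\sum_j\pi_j(\theta_j'-\theta_j)^\top G^{-1}(\theta_j'-\theta_j),
\]
with the maximum taken over these four matrices.

\begin{theorem}[Split cohorts]\label{th:split}
Suppose Assumptions \ref{as:model}, \ref{as:kappa} and \ref{as:subg} hold and $n_j\ge2$ for all $j$. Then for every contrast $M$,
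\[
d_M(\hat\bt^{split})\le C\left(\frac{\sqrt{J+T}}{S}+\rho\right).
\]
\end{theorem}

To compare the two theorems, take $J\sim T$ and $m$ units per cohort. Suppose the weakest factor contributes a term of typical size $\varsigma$ to each outcome, so that $\sigma\sim\varsigma\sqrt T$. Theorem \ref{th:agg} requires $\varsigma\gg m^{-1/2}$, which fails even for strong factors if $m$ is bounded. Theorem \ref{th:split} requires $\varsigma\gg(mT)^{-1/2}$ and $\rho\to0$.

\begin{corollary}\label{cor:ci}
Consider a sequence of models and contrasts that satisfy the conditions of Theorem \ref{th:split}, with $r$ and $\kappa$ fixed and $\sqrt{J+T}/S+\rho\to0$. Suppose that $n_j\ge3$, that the errors in cohort $j$ share a covariance matrix $\Sigma_j$ with eigenvalues uniformly bounded away from zero, and that the rows of $\Gamma$ satisfy $\max_j\|\Gamma_j\|^2/n_j\to0$. Then, with $v:=\sum_j\Gamma_j^\top\Sigma_j\Gamma_j$,
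\[
\sqrt{n/v}\;\langle M,\hat\bt^{split}-\bt\rangle\to_dN(0,1).
\]
The interval \eqref{eq:ci} has asymptotic coverage at least $1-\alpha$. The coverage is exactly $1-\alpha$ in the limit if loadings and treatment effects are constant within cohorts.
\end{corollary}

The condition on $\Gamma$ says that no single unit dominates the oracle estimate.

\begin{remark}[Size of the imbalance]
If loadings are constant within cohorts, then $\rho=0$. In general, let $\Omega_j$ be the sample covariance matrix of $\theta_i$ in cohort $j$, and order the units at random. An average with weights $w_i$ then has mean $\theta_j$ and covariance $\Omega_j\sum_i(w_i-1/n_j)^2$. For our four sets of weights the sum is at most $2/n_j$, and so
\[
\E\rho^2\le\frac8n\sum_j\tr(G^{-1}\Omega_j).
\]
If the variation within cohorts is at most a constant times the variation between them, then $\rho=O_p(\sqrt{J/n})$. It is then enough that the average cohort size diverges, however slowly.
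\end{remark}

\begin{remark}[Choosing the threshold]
Under Assumption \ref{as:subg}, inequality \eqref{eq:net} in the Appendix shows that $\eta=5\sqrt{(J+T)/n}$ gives $\hat r=r$ with probability at least $1-e^{-0.9(J+T)}$ as soon as $S\ge10\sqrt{\kappa(J+T)}$. When $J+T\to\infty$, a bound on the noise level can thus replace knowledge of $r$, with no stronger condition on the factors.
\end{remark}

\begin{remark}[Very weak factors]
The bound \eqref{eq:det} is deterministic, so $E$ may contain errors that are dependent across units, or further factors. In Corollary \ref{cor:AS}, additional factors of size $O(n^{-1/2})$ leave $\hat\bt^{agg}$ equivalent to the oracle that ignores them. AS conjecture this behavior for their own estimator.
\end{remark}

\subsection{Optimality}

Fix any adoption dates such that $|\sC_T|\ge\max\{2,J/2\}$ and $|\sB_{t_0}|\ge\max\{2,T/2\}$, and let every cohort have $m\ge2$ units. For $\underline S>0$ and $\bar\rho\in[0,1]$, let $\mathcal M(\underline S,\bar\rho)$ be the set of models that satisfy Assumptions \ref{as:model}, \ref{as:kappa} and \ref{as:subg} with $r=1$, $\kappa=\kappa_0$, $S\ge\underline S$ and $\rho\le\bar\rho$. Here $\kappa_0$ is an absolute constant given in the proof. The worst-case distance of an estimator is
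\[
\mathcal R(\hat\bt):=\sup_{\mathcal M(\underline S,\bar\rho)}\ \sup_M\ d_M(\hat\bt).
\]

\begin{theorem}[Lower bounds]\label{th:lower}
There is an absolute constant $c>0$ such that the following holds.
\begin{enumerate}
\item Every estimator that depends on the outcomes only through $Y$ satisfies, even if $\bar\rho=0$,
\[
\mathcal R(\hat\bt)\ge c\min\left\{1,\frac{J+T}{\underline S}\right\}.
\]
\item Every estimator based on the unit-level data satisfies
\[
\mathcal R(\hat\bt)\ge c\min\left\{1,\ \frac{\sqrt{J+T}}{\underline S}+\min\Bigl\{\bar\rho^2+\frac{\bar\rho}{\sqrt m},\ \frac J{\underline S}\Bigr\}\right\}.
\]
\end{enumerate}
\end{theorem}

Part 1 applies to Sequential SDiD with any $\eta$ that is fixed or computed from the cohort averages. Except for the term in $T$ in part 1, the bounds hold when $M$ averages the effects of the first adopters up to the next adoption date. With a single adoption date, this is the overall average effect. Comparing the three theorems gives the following.

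\begin{corollary}\label{cor:sharp}
For estimators based on cohort averages, the smallest attainable value of $\mathcal R$ is of order $\min\{1,(J+T)/\underline S\}$. For unit-level data and $\bar\rho=0$, it is of order $\min\{1,\sqrt{J+T}/\underline S\}$. If $T\lesssim J$, some estimator achieves $\mathcal R\to0$ if and only if
\[
\min\left\{1,\ \frac{J+T}{\underline S},\ \frac{\sqrt{J+T}}{\underline S}+\bar\rho\right\}\to0 .
\]
If in addition $m$ is bounded, this minimum is the order of the smallest attainable value of $\mathcal R$.
\end{corollary}

\section{Conclusion}\label{sec:conc}

The oracle equivalence found by AS does not depend on short panels or large cohorts. With instrumented weights, sequential imputation stays close to the oracle over any number of steps and for every linear summary of the effects. What changes in a large panel is the value of the unit-level data. Under unknown serial correlation, cohort averages support equivalence only for $S\gg J+T$, while two similar halves of each cohort support it for $S\gg\sqrt{J+T}$. Neither threshold can be lowered. The threshold for long panels with few cohorts and a non-vanishing imbalance remains open.

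\newpage
\appendix
\section{Proofs}

\subsection{OLS and the sequential representation}\label{app:ols}

We write $\Pi:=\Pi_\cT$. The operator $\mathcal H:=\Pi\cP\Pi$ on $\cT$ has smallest eigenvalue $1/\kappa_*$, where $\kappa_*$ is the smallest constant valid in Assumption \ref{as:kappa}. With $\cK_0:=\mathcal H^{-1}\Pi\cP$ we have
\[
\hat X^{OLS}=X^\star+\cK_0E,\qquad\Gamma=M-\cK_0^*M,\qquad\|\Gamma\|_F^2=1+\|\mathcal H^{-1/2}\Pi M\|_F^2 .
\]
The maximum of the last term over contrasts is the largest eigenvalue of $\mathcal H^{-1/2}\Pi(I-\cP)\Pi\mathcal H^{-1/2}=\mathcal H^{-1}-I$, which is $\kappa_*-1$. This proves the interpretation of $\kappa$ given in the text.

Applying Assumption \ref{as:kappa} to $u\be_T^\top$, and to $\be_jv^\top$ with $A_j=t_0$, gives
\begin{equation}\label{eq:overlap}
\|u\|^2\le\kappa\|u_{\sC_T}\|^2\ \text{ for }u\in\col(\bar U),\qquad\|v\|^2\le\kappa\|v_{\sB_{t_0}}\|^2\ \text{ for }v\in\col(\bar V).
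\end{equation}
Conversely, suppose \eqref{eq:overlap} holds with some $k\ge1$ in place of $\kappa$. Using pseudoinverses, put $\Lambda_1:=\bar U(\bar U_{\sC_T})^+$ and $\Lambda_2:=\bar V(\bar V_{\sB_{t_0}})^+$. Both have norm at most $\sqrt k$. Every $X\in\cT$ satisfies
\begin{equation}\label{eq:converse}
X=\Lambda_1X_{\sC_T,\cdot}+X_{\cdot,\sB_{t_0}}\Lambda_2^\top-\Lambda_1X_{\sC_T,\sB_{t_0}}\Lambda_2^\top ,
\end{equation}
as one checks separately for $X=\bar Ub^\top$ and $X=a\bar V^\top$. Assumption \ref{as:kappa} then holds with $\kappa=9k^2$.

\paragraph{Proof of Proposition \ref{pr:seq}:}
Let $R:=\cP(Y-X)$. Fix $t\ge t_0$ and write $\sC=\sC_t$ and $\sB=\sB_t$. Column $t$ of $R$ is supported on $\sC$, and the rows of $R$ outside $\sC$ are supported on $\sB$. Hence \eqref{eq:moments} gives
\begin{equation}\label{eq:three}
Z_\sC^\top R_{\sC,t}=0,\qquad R_{\sC^c,\sB}W_\sB=0,\qquad Z_\sC^\top R_{\sC,\sB}W_\sB=-Z_{\sC^c}^\top R_{\sC^c,\sB}W_\sB=0 .
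\end{equation}
The system for period $t$ involves only untreated cells, where $Y=X+R$. By the first and third identities, it does not change if we replace $Y$ with $X$. For $\lambda$ with $\one^\top\lambda=1$,
\begin{equation}\label{eq:exact}
X_{\cdot,t}-X_{\cdot,\sB}\lambda-\lambda_0s=s\,(g_t-g_\sB^\top\lambda-\lambda_0)+\tilde U\tilde D\,(\tilde V_t-\tilde V_\sB^\top\lambda),
\end{equation}
where $\tilde V_t\in\R^r$ is row $t$ of $\tilde V$. By the first invertibility condition, the system is equivalent to
\[
\one^\top\lambda=1,\qquad\tilde V_\sB^\top\lambda=\tilde V_t,\qquad\lambda_0=g_t-g_\sB^\top\lambda .
\]
By the second, it has exactly one solution with $\lambda\in\col(W_\sB)$. At this solution \eqref{eq:exact} vanishes in every row.

Suppose that all values imputed before period $t$ agree with $X$, which is vacuous for $t=t_0$. For $j\notin\sC$, the current row of data on $\sB$ is then $X_{j,\sB}+R_{j,\sB}$. By the second identity in \eqref{eq:three}, the value imputed in period $t$ is $X_{j,\sB}\lambda+\lambda_0s_j=X_{j,t}$. The claim follows by induction on $t$. \qed

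\subsection{Deterministic bounds}

Assumption \ref{as:kappa} holds throughout this subsection. Let $Z$ and $W$ have $r+1$ orthonormal columns each. We say that $\cS=\cT(Z,W)$ is \emph{$\delta$-close} to $\cT$ if $\|\Pi_Z-\Pi_{\bar U}\|_{op}\le\delta$ and $\|\Pi_W-\Pi_{\bar V}\|_{op}\le\delta$. For any matrix $N$,
\begin{align*}
\Pi_\cS N&=\Pi_ZN+(I-\Pi_Z)N\Pi_W,\\
(\Pi_\cS-\Pi)N&=(\Pi_Z-\Pi_{\bar U})N(I-\Pi_{\bar V})+(I-\Pi_Z)N(\Pi_W-\Pi_{\bar V}).
\end{align*}
Each term on the right has rank at most $2r+2$. Therefore
\begin{equation}\label{eq:proj}
\|\Pi_\cS N\|_F\le\|Z^\top N\|_F+\|NW\|_F\le C\|N\|_{op},\qquad\|(\Pi_\cS-\Pi)N\|_F\le C\delta\|N\|_{op}.
\end{equation}
We also use the standard identity $\|\Pi_A-\Pi_B\|_{op}=\|(I-\Pi_A)\Pi_B\|_{op}$ for subspaces of equal dimension.

\begin{lemma}[Instruments]\label{lem:first}
If $\|\cP E\|_{op}\le c\sigma$, the instruments built from $Y$ give a space $\cT(Z,W)$ that is $\delta$-close to $\cT$ with $\delta=2\sqrt\kappa\,\|\cP E\|_{op}/\sigma$. If $\|\cP E\|_{op}<\eta\le\sigma/(2\sqrt\kappa)$, then $\hat r=r$.
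\end{lemma}

\begin{proof}
The centered block $Y_{\cdot,\sB_{t_0}}$ equals $L_0+E_0$, where $L_0=UDV_{\sB_{t_0}}^\top(I-\Pi_\one)$ and $\|E_0\|_{op}\le\|\cP E\|_{op}$. By \eqref{eq:overlap},
\[
\|(I-\Pi_\one)V_{\sB_{t_0}}x\|=\min_{\mu\in\R}\|(Vx+\mu\one)_{\sB_{t_0}}\|\ge\|x\|/\sqrt\kappa .
\]
So $L_0$ has column space $\col(U)$, and its $r$th singular value is at least $\sigma/\sqrt\kappa$. Weyl's inequality gives the claim about $\hat r$. It also shows that the top $r$ singular values of the block are positive, so the corresponding left singular vectors $Z_0$ are orthogonal to $s$. The $(r+1)$th singular value is at most $\|E_0\|_{op}$, and hence
\[
\frac{\sigma}{\sqrt\kappa}\|(I-\Pi_{Z_0})U\|_{op}\le\|(I-\Pi_{Z_0})L_0\|_{op}\le\|(I-\Pi_{Z_0})(L_0+E_0)\|_{op}+\|E_0\|_{op}\le2\|E_0\|_{op}.
\]
The argument for $W$ is the same, with rows and columns exchanged.
\end{proof}

\begin{lemma}[Linear moment conditions]\label{lem:lin}
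Let $\cS$ and $\cS'$ be $\delta$-close to $\cT$, with $\delta\le c$.
\begin{enumerate}
\item For all $X\in\cS'$, $\|X\|_F^2\le4\kappa\|\cP X\|_F^2$.
\item For every $N$ there is a unique $\cK N\in\cS'$ with $\Pi_\cS\cP(N-\cK N)=0$. The map $\cK=\cK_{\cS,\cS'}$ is linear, and $\|\cK N\|_F\le8\kappa\|\Pi_\cS\cP N\|_F\le C\|\cP N\|_{op}$.
\item $\|(\cK-\cK_0)N\|_F\le C\delta\|\cP N\|_{op}$.
\end{enumerate}
In particular, as operators for the Frobenius norm, $\cK$ and $\cK-\cK_0$ have norms at most $C$ and $C\delta$.
\end{lemma}

\begin{proof}
For $X\in\cS'$, \eqref{eq:proj} gives $\|X-\Pi X\|_F\le C\delta\|X\|_F$. Thus $\|\cP X\|_F\ge(\kappa^{-1/2}-C\delta)\|X\|_F$, which proves part 1.

Since $\langle X,\Pi_{\cS'}\cP X\rangle=\|\cP X\|_F^2$, part 1 gives $\|\Pi_{\cS'}\cP X\|_F\ge\|X\|_F/(4\kappa)$. By \eqref{eq:proj}, $\|\Pi_\cS\cP X\|_F\ge\|X\|_F/(8\kappa)$. The two spaces have the same dimension, so $\Pi_\cS\cP:\cS'\to\cS$ is a bijection. This proves part 2.

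For part 3, put $\Delta:=\cK N$ and $\Delta_0:=\cK_0N$. The equations that define them imply
\[
\mathcal H(\Pi\Delta-\Delta_0)=\Pi\cP(\Pi\Delta-\Delta)+(\Pi-\Pi_\cS)\cP(\Delta-N).
\]
By \eqref{eq:proj} and part 2, the right side and $\Pi\Delta-\Delta$ both have Frobenius norm at most $C\delta\|\cP N\|_{op}$. The inverse of $\mathcal H$ has norm at most $\kappa$, and the claim follows.
\end{proof}

To pass from the linear to the nonlinear model, define for $\Delta\in\cT$
\[
a(\Delta):=\Delta V,\qquad b(\Delta):=(I-\Pi_{\bar V})\Delta^\top U,\qquad Q(\Delta):=a(\Delta)D^{-1}b(\Delta)^\top .
\]
The maps $a$ and $b$ are linear with norm at most one. Hence $Q(0)=0$ and
\begin{equation}\label{eq:Qlip}
\|Q(\Delta')-Q(\Delta'')\|_F\le\sigma^{-1}(\|\Delta'\|_F+\|\Delta''\|_F)\,\|\Delta'-\Delta''\|_F .
\end{equation}

\begin{lemma}[Expansion]\label{lem:exp}
Run the loop of Algorithm \ref{alg} on $Y$ with instruments such that $\cS=\cT(Z,W)$ is $\delta$-close to $\cT$. Suppose that $\delta\le c$ and $\|\cP E\|_{op}\le c\sigma$, and let $\Delta:=\cK_{\cS,\cT}E$. Then the output is $(I-\cP)(Y-\hat X)$, where
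\[
\hat X=X^\star+\Delta+Q(\Delta)+\Xi,\qquad\|\Xi\|_F\le C\,\|\Pi_\cS\cP Q(\Delta)\|_F .
\]
\end{lemma}

\begin{proof}
We construct a solution of \eqref{eq:moments} and then apply Proposition \ref{pr:seq}.

Write $\cK=\cK_{\cS,\cT}$. By Lemma \ref{lem:lin}, $\|\Delta\|_F\le C\|\cP E\|_{op}$. For small $c$, \eqref{eq:Qlip} shows that $Q$ and $\cK Q$ are $\frac12$-Lipschitz on the ball of radius $2\|\Delta\|_F$ around zero in $\cT$. The map $\Delta'\mapsto\Delta-\cK Q(\Delta')$ therefore sends this ball into itself and has a fixed point $\Delta_*$. We have
\[
\|\Delta_*-\Delta\|_F=\|\cK Q(\Delta_*)\|_F\le\|\cK Q(\Delta)\|_F+\tfrac12\|\Delta_*-\Delta\|_F .
\]
Set $\hat X:=X^\star+\Delta_*+Q(\Delta_*)$. Then $\|\Xi\|_F\le\frac32\|\Delta_*-\Delta\|_F\le3\|\cK Q(\Delta)\|_F$, and Lemma \ref{lem:lin} gives the stated bound. The fixed point equation $\Delta_*=\cK(E-Q(\Delta_*))$ says that $\Pi_\cS\cP(Y-\hat X)=0$, which is \eqref{eq:moments}.

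Let $a=a(\Delta_*)$ and $b=b(\Delta_*)$. Since $\Delta_*=\Delta_*\Pi_{\bar V}+\Pi_{\bar U}\Delta_*(I-\Pi_{\bar V})$, the matrix $\Delta_*-aV^\top-Ub^\top$ is two-way. So $\hat X$ is a two-way matrix plus
\[
UDV^\top+aV^\top+Ub^\top+aD^{-1}b^\top=\tilde UD\tilde V^\top,\qquad\tilde U:=U+aD^{-1},\quad\tilde V:=V+bD^{-1}.
\]
It remains to check invertibility. Let $I_t$ be the diagonal projection on the coordinates in $\sC_t\supseteq\sC_T$. By \eqref{eq:overlap}, the eigenvalues of $\bar U^\top I_t\bar U$ are at least $1/\kappa$. Hence, for small $c$ and $x\ne0$,
\[
\|\Pi_ZI_t[s,\tilde U]x\|\ge\bigl(\kappa^{-1}-\delta-\|\Delta_*\|_F/\sigma\bigr)\|x\|>0 .
\]
Thus $Z_{\sC_t}^\top[s,\tilde U]_{\sC_t}$ is invertible. The same argument applies to $W_{\sB_t}^\top[\one/\sqrt T,\tilde V]_{\sB_t}$.
\end{proof}

\subsection{Instrumented Sequential SDiD}

We first record the consequences of Assumptions \ref{as:model} and \ref{as:subg}. In each of the matrices $Y$, $Y^h$ and $\check Y^h$, the squared weights of the units in cohort $j$ sum to at most $\nu/n_j$, with $\nu=1$ for $Y$ and $\nu=3$ for the others. The corresponding error matrix $E'$ therefore satisfies $\E\exp\langle N,E'\rangle\le\exp(\nu\|N\|_F^2/(2n))$ for every fixed $N$, and so does $\cP E'$. The unit spheres of $\R^J$ and $\R^T$ have $\frac14$-nets with at most $9^J$ and $9^T$ points, and the operator norm of a matrix is at most twice the maximum of its bilinear form over these nets \citep[Sections 4.2 and 4.4]{Ver}. A union bound gives
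\begin{equation}\label{eq:net}
\mathbb P(\|\cP E'\|_{op}\ge x)\le9^{J+T}\exp\bigl(-nx^2/(8\nu)\bigr).
\end{equation}
It follows that
\begin{equation}\label{eq:mom}
\E\|\cP E'\|_{op}^2\le C\,\frac{J+T}n,\qquad\E\langle N,E'\rangle^4\le C\,\frac{\|N\|_F^4}{n^2}.
\end{equation}
By Markov's inequality, the event $\|\cP E'\|_{op}>c\sigma$ has probability at most $C\sqrt{J+T}/S$.

\paragraph{Proof of Theorem \ref{th:agg}:}
By Lemma \ref{lem:first}, we can apply Lemma \ref{lem:exp} with $\delta\le C\|\cP E\|_{op}/\sigma$. Thus
\[
\|\hat\bt^{agg}-\hat\bt^{OLS}\|_F\le\|\hat X-\hat X^{OLS}\|_F\le\|(\cK-\cK_0)E\|_F+C\|Q(\Delta)\|_F .
\]
The first term is at most $C\delta\|\cP E\|_{op}$ by Lemma \ref{lem:lin}. The second is at most $C\|\Delta\|_F^2/\sigma\le C\|\cP E\|_{op}^2/\sigma$. This proves \eqref{eq:det}. The claim about $\hat r$ is part of Lemma \ref{lem:first}. Finally, by \eqref{eq:mom},
\[
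d_M(\hat\bt^{agg})\le\mathbb P(\|\cP E\|_{op}>c\sigma)+C\sqrt n\,\E\|\cP E\|_{op}^2/\sigma\le C(J+T)/S .
\]
This completes the proof. \qed

\paragraph{Proof of Corollary \ref{cor:AS}:}
The spanning condition implies that $L$ has rank $r$ and, by \eqref{eq:converse}, that $\kappa_*$ is finite. The shares are bounded below and the limiting covariance matrices are nonsingular, so an oracle variance of order $1/n$ implies $\|\Gamma\|_F=O(1)$ for each single-cell contrast. There are finitely many cells, so $\kappa_*=O(1)$. Each demeaned block is obtained from $L$ by rescaling rows, selecting a block and demeaning it, so $\tilde\sigma\lesssim\sigma$. Chebyshev's inequality gives $\|\cP E\|_{op}=O_p(n^{-1/2})$. The result now follows from the deterministic part of Theorem \ref{th:agg}. \qed

\paragraph{Proof of Theorem \ref{th:split}:}
Since $d_M\le1$, we may assume that $\sqrt{J+T}/S+\rho\le c$. The proof has three steps.

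\begin{enumerate}
\item \emph{The four subsample models.} Let $\Theta$ have rows $\sqrt{\pi_j}(\theta_j-\bar\theta)^\top$ and let $\Psi$ have rows $(\psi_t-\bar\psi)^\top$. Then $L=(\Theta G^{-1/2})(G^{1/2}\Psi^\top)$, and the first factor has orthonormal columns. Each of $Y^h$ and $\check Y^h$ follows a model of the form \eqref{eq:agg} with $L'=(\Theta'G^{-1/2})(G^{1/2}\Psi^\top)$, where $\Theta'$ is built from the loadings $\theta_j'$. Centering is a projection, so $\|(\Theta'-\Theta)G^{-1/2}\|_{op}\le\rho$. Thus $L'$ has rank $r$ and $r$th singular value at least $\sigma/2$, and its space $\cT'$ is $\rho$-close to $\cT$. By Lemma \ref{lem:lin}, it satisfies Assumption \ref{as:kappa} with $4\kappa$. All three lemmas therefore apply to these models.

\item \emph{Decomposition.} Fix $h$. Denote the components of the model for $Y^h$ by $X^{\star h}$, $E^h$ and $\cT^h$, and the error in $\check Y^h$ by $\check E^h$. Consider the events
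\[
\mathcal G_1:=\{\|\cP\check E^h\|_{op}\le c\sigma\},\qquad\mathcal G_2:=\{\|\cP E^h\|_{op}\le c\sigma\}.
\]
Each fails with probability at most $C\sqrt{J+T}/S$. On $\mathcal G_1$, Lemma \ref{lem:first} shows that the instrument space $\cS=\cT(Z,W)$ is $\delta$-close to both $\cT$ and $\cT^h$, where $\delta:=2\rho+C\|\cP\check E^h\|_{op}/\sigma$. Let $\cK:=\cK_{\cS,\cT^h}$ and $\Delta:=\cK E^h$. On $\mathcal G_1\cap\mathcal G_2$, Lemma \ref{lem:exp} gives
\begin{equation}\label{eq:decomp}
\hat X^h-X^{\star h}-\cK_0E^h=(\cK-\cK_0)E^h+Q(\Delta)+\Xi,
\end{equation}
with $Q$ defined from the model for $Y^h$. The average over $h$ of $Y^h$ is $Y$, and the average of $X^{\star h}+\cK_0E^h$ is $\hat X^{OLS}$. So it is enough to bound the inner product of $M$ with each term on the right of \eqref{eq:decomp}.

\item \emph{Moments.} Condition on a value of $\check E^h$ in $\mathcal G_1$. This fixes $\cK$, $Z$ and $W$ and does not change the distribution of $E^h$. By Lemma \ref{lem:lin} and \eqref{eq:mom},
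\[
\E|\langle M,(\cK-\cK_0)E^h\rangle|\le C\delta/\sqrt n .
\]
The matrix $Q(\Delta)$ is a sum of $r$ terms $ab^\top$, each divided by a number no smaller than $\sigma/2$. Here $a\in\R^J$ and $b\in\R^T$ are images of $E^h$ under fixed linear maps of norm at most $C$. By \eqref{eq:mom}, for every fixed $x$ of the right dimension,
\begin{equation}\label{eq:ab}
\E(x^\top a)^4\le C\|x\|^4/n^2,\qquad\E(x^\top b)^4\le C\|x\|^4/n^2 .
\end{equation}
We apply this to the coordinate vectors and to the rows of $M$:
\[
\E|\langle M,ab^\top\rangle|\le\bigl(\E\|a\|^2\;\E\|Mb\|^2\bigr)^{1/2}\le C\sqrt J/n .
\]
For a column $w$ of $W$ and a column $z$ of $Z$, \eqref{eq:ab} and the Cauchy--Schwarz inequality give
\begin{align*}
\E\|\cP(ab^\top)w\|^2&=\sum_j\E\Bigl[a_j^2\Bigl(\sum_{t<A_j}b_tw_t\Bigr)^2\Bigr]\le CJ/n^2,\\
\E\|z^\top\cP(ab^\top)\|^2&=\sum_t\E\Bigl[b_t^2\Bigl(\sum_{j\in\sC_t}a_jz_j\Bigr)^2\Bigr]\le CT/n^2 .
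\end{align*}
By \eqref{eq:proj} and the bound on $\Xi$ in Lemma \ref{lem:exp},
\[
\E\bigl[|\langle M,Q(\Delta)+\Xi\rangle|\,1_{\mathcal G_2}\bigr]\le C\,\frac{\sqrt{J+T}}{n\sigma}.
\]
\end{enumerate}
We multiply these bounds by $\sqrt n$, integrate over $\check E^h$ using $\E\delta\le C(\rho+\sqrt{J+T}/S)$, and add the probabilities that $\mathcal G_1$ or $\mathcal G_2$ fails. Summing over $h$ proves the theorem. \qed

\paragraph{Proof of Corollary \ref{cor:ci}:}
Since $1\le\|\Gamma\|_F^2\le\kappa$, the variance $v$ is bounded above and away from zero. The oracle error
\[
\sqrt n\,\langle\Gamma,E\rangle=\sum_j\sum_{i\in\text{cohort }j}\Gamma_j^\top\epsilon_i/\sqrt{n_j}
\]
is a sum of independent terms. Their variances add up to $v$, and their fourth moments add up to at most $C\sum_j\|\Gamma_j\|^4/n_j\to0$. Lyapunov's theorem and Theorem \ref{th:split} give asymptotic normality.

Fix $h$. On $\mathcal G_1$ we have $\hat\Gamma^h=M-\cK_{\cS,\cS}^*M$, so $\|\hat\Gamma^h-\Gamma\|_F\le C\delta=o_p(1)$ by Lemma \ref{lem:lin}. In particular, $\chi:=\max_j\|\hat\Gamma_j^h\|^2/n_j=o_p(1)$. Condition on $\check E^h$ and write $y_i^\top\hat\Gamma_j^h=x_i+z_i$, where $x_i$ is fixed and $z_i:=\epsilon_i^\top\hat\Gamma_j^h$. Then
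\[
\sum_j\hat v_j^h=v_{xx}+2v_{xz}+v_{zz},
\]
where the three terms are sums over cohorts of sample variances and covariances. The term $v_{zz}$ has conditional mean $\sum_j(\hat\Gamma_j^h)^\top\Sigma_j\hat\Gamma_j^h=v+o_p(1)$ and conditional variance at most $C\chi$. The term $v_{xz}$ has conditional second moment at most $C\chi v_{xx}$. If $v_{xx}>0$, it follows that $v_{xx}+2v_{xz}\ge-v_{xz}^2/v_{xx}=-o_p(1)$, and if $v_{xx}=0$ both terms vanish. Hence $\hat v\ge v-o_p(1)$.

The matrix $\hat\Gamma^h$ is orthogonal to $\cS$, so its rows sum to zero and $x_i$ does not depend on $\alpha_i$. If loadings and effects are constant within cohorts, then $v_{xx}=0$ and $\hat v=v+o_p(1)$. \qed

\subsection{Lower bounds}

\paragraph{Proof of Theorem \ref{th:lower}:}
All constants in this proof are absolute. We multiply $Y$, $E$ and the estimators by $\sqrt n$ and keep the same symbols. We use Gaussian errors and set all unit, period and treatment effects to zero. Then
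\[
Y=uv^\top+E,\qquad u_j=\sqrt m\,\theta_j,\quad v_t=\psi_t .
\]
If the errors in cohort $j$ are $N(0,\Sigma_j)$, so is row $j$ of $E$. Loadings are constant within cohorts unless we say otherwise. Let
\[
S_0:=\max\{4\underline S,\ K\sqrt{J+T}\}.
\]
The constant $K$ is large and the constant $c_1$ below is small. Both are chosen so that the stated probability bounds hold.

\paragraph{Step 1: The oracle and the class.}
Write $\sC=\sC_{t_0}$, $\sB=\sB_{t_0}$ and $\sN=\sC_T\subseteq\sC$. For an index set $\mathsf I$, let $H_{\mathsf I}$ be the projection on the vectors that are supported on $\mathsf I$ and sum to zero. The ranks of $H_\sC$ and $H_\sB$ are at least $J/4$ and $T/4$. Fix unit vectors $u_0$ and $v_0$ in the ranges of $H_\sN$ and $H_\sB$. Let $p$ be any unit vector supported on the cohorts with $A_j=t_0$, and let $q$ be any unit vector supported on the periods $t\ge t_0$ with $\sC_t=\sC$. We take $M=pq^\top$ and write $\hat\tau:=\langle M,\hat\bt\rangle$ and $\hat\tau^{OLS}:=\langle M,\hat\bt^{OLS}\rangle$.

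With $\one_\sC$ and $\one_\sB$ the indicator vectors of the two sets, define
\begin{align*}
\omega^\circ&:=p-\frac{\one^\top p}{|\sC|}\one_\sC,&k(u)&:=\frac{u^\top\omega^\circ}{\|H_\sC u\|^2},&\omega(u)&:=\omega^\circ-k(u)H_\sC u,\\
\lambda^\circ&:=q-\frac{\one^\top q}{|\sB|}\one_\sB,&k'(v)&:=\frac{v^\top\lambda^\circ}{\|H_\sB v\|^2},&\lambda(v)&:=\lambda^\circ-k'(v)H_\sB v .
\end{align*}
The vectors $\omega^\circ$ and $\lambda^\circ$ have norm at most $\sqrt2$. We have $\omega(u)\perp\one,u$ and $\lambda(v)\perp\one,v$, so $\omega(u)^\top\hat X^{OLS}\lambda(v)=0$. The oracle's residuals satisfy \eqref{eq:three} with $(\bar U,\bar V)$ in place of $(Z,W)$. The untreated cells therefore contribute nothing to $\omega(u)^\top(Y-\hat X^{OLS})\lambda(v)$, and
\begin{equation}\label{eq:oracle}
\hat\tau^{OLS}=\omega(u)^\top Y\lambda(v).
\end{equation}
This is the first step of the sequential representation in Proposition 3.1 of AS.

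Call $(u,v)$ \emph{admissible} if
\[
\|H_\sN u\|\ge\|u\|/4,\qquad\|H_\sB v\|\ge\|v\|/4,\qquad\|H_\sN u\|\,\|H_\sB v\|\ge S_0/4 .
\]
The third inequality gives $S\ge\underline S$. For $w=\mu_1\one+\mu_2u$, the first gives $\|\mu_2u\|\le4\|w_\sN\|$. Since $|\sN|\ge J/2$, we then have $\|\mu_1\one\|\le5\sqrt2\|w_\sN\|$, and so $\|w\|\le12\|w_\sN\|$. The same holds for $v$ and $\sB$. By \eqref{eq:converse}, admissible pairs satisfy Assumption \ref{as:kappa} with $\kappa_0:=9\cdot12^4$. Each construction below has a random perturbation $x$, and in each of them $(u,v)$ is admissible whenever $\|x\|\le S_0/4$.

\paragraph{Step 2: The bound $\sqrt{J+T}/S_0$.}
Let all errors be independent $N(0,1)$. Take $v=(q+v_0)/\sqrt2$ and $u=S_0(p+u_0)+x$, where $x$ is standard Gaussian on the range of $H_\sC$, of dimension $d\ge J/4$. Put $\xi:=Y\lambda(v)=E\lambda(v)$ and $w:=S_0u_0+x$. By \eqref{eq:oracle},
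\[
\hat\tau^{OLS}=\xi^\top\omega^\circ-S_0\,\xi^\top w/\|w\|^2 .
\]
Given the unit-level data, the posterior of $x$ depends only on $Yv=u+Ev$ and is Gaussian with covariance $H_\sC/2$. Let $x'$ be a conditionally independent draw from this posterior, and let $w':=S_0u_0+x'$. Then $x-x'\sim N(0,H_\sC)$. Also $\xi$ is independent of $(x,x')$, because $\lambda(v)\perp v$.

Given $(x,x')$, the two corresponding values of the oracle differ by a centered Gaussian variable. As $\|\lambda(v)\|\ge1$, its standard deviation is at least
\[
S_0\left\|\frac w{\|w\|^2}-\frac{w'}{\|w'\|^2}\right\|=\frac{S_0\|x-x'\|}{\|w\|\,\|w'\|}.
\]
By the Paley--Zygmund and Markov inequalities, the event that $\|x-x'\|\ge\sqrt d/2$ and $\|x\|,\|x'\|\le S_0/4$ has probability at least $3/16-32/K^2\ge1/8$. On this event both models are in the class, and the standard deviation is at least $\sqrt d/(4S_0)$. The data have the same joint distribution with $x'$ as with $x$. The triangle inequality for $\min\{1,|\cdot|\}$ thus gives $2\mathcal R(\hat\bt)\ge c\sqrt J/S_0$.

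The same argument with rows and columns exchanged, for $u=(p+u_0)/\sqrt2$ and $v=S_0(q+v_0)+x$, gives the bound $c\sqrt T/S_0$. So every estimator satisfies
\begin{equation}\label{eq:lb1}
\mathcal R(\hat\bt)\ge c\sqrt{J+T}/S_0 .
\end{equation}
If $S_0=K\sqrt{J+T}$, this proves the theorem. We may now assume that $S_0=4\underline S$.

\paragraph{Step 3: Reduction to a test.}
Suppose we have two priors on the model, indexed by $\ell=0,1$, with the following properties.
\begin{enumerate}
\item[(a)] The two distributions of the data available to the estimator are within $1/4$ in total variation.
\item[(b)] There are functions $\Phi$ and $\hat k$ of $Y$, and numbers $d,\zeta_0,\zeta_1$, such that under prior $\ell$, with probability at least $7/8$, the model is in the class, $\hat k\ge1/(9S_0)$, and
\[
|\hat\tau^{OLS}-\Phi-\hat k\,d\,\zeta_\ell|\le C_1\sqrt{J+T}/S_0 .
\]
\end{enumerate}
We claim that
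\begin{equation}\label{eq:lb2}
\mathcal R(\hat\bt)\ge c\min\{1,\ d\,|\zeta_1-\zeta_0|/S_0\}.
\end{equation}
Let $g:=d|\zeta_1-\zeta_0|/(9S_0)$. If $g\le4C_1\sqrt{J+T}/S_0$, the claim follows from \eqref{eq:lb1}. Otherwise consider the test that selects the $\ell$ for which $\Phi+\hat kd\zeta_\ell$ is closer to $\hat\tau$. By (a), it errs with probability at least $3/8$ under one of the priors. On the event in (b), an error implies $|\hat\tau-\hat\tau^{OLS}|\ge g/4$. Hence $\mathcal R(\hat\bt)\ge\frac14\min\{1,g/4\}$, which proves \eqref{eq:lb2}.

We will verify (b) with the following calculation. Let $u=S_0(p+u_0)+x$. Let $z,\xi\in\R^J$ be jointly Gaussian and independent of $x$, with mean zero and bounded coordinate variances. Suppose the pairs $(z_j,\xi_j)$, $j\in\sC$, are i.i.d.\ with covariance $\zeta$, and let $d$ be the rank of $H_\sC$. By the definition of $\omega$,
\begin{equation}\label{eq:plug}
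\xi^\top\omega(u)-\xi^\top\omega(u+z)=k(u+z)\,z^\top H_\sC\xi+\bigl(k(u+z)-k(u)\bigr)\,u^\top H_\sC\xi .
\end{equation}
On the ball of radius $S_0/2$ around $S_0(p+u_0)$, the numerator of $k$ lies in $[S_0/4,2S_0]$ and its denominator lies in $[S_0^2/4,9S_0^2/4]$. On this ball, therefore, $1/(9S_0)\le k\le8/S_0$, and $k$ is $(C/S_0^2)$-Lipschitz. The variable $z^\top H_\sC\xi$ has mean $d\zeta$ and variance at most $Cd$. Also $\E\|z\|^2\le CJ$, and $u^\top H_\sC\xi$ has conditional standard deviation at most $C\|u\|$.

Suppose that $\E\|x\|^2\le c_1^2S_0^2$. By the Markov and Chebyshev inequalities, with probability at least $15/16$ we have $\|x\|,\|z\|\le S_0/4$, and \eqref{eq:plug} differs from $k(u+z)\,d\zeta$ by at most $C\sqrt J/S_0$. The same calculation holds with $(\lambda,k',\sB,T)$ in place of $(\omega,k,\sC,J)$.

\paragraph{Step 4: Unknown serial correlation.}
For $\varrho\in(0,1]$, put
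\[
b:=c_1\varrho S_0/\sqrt J,\qquad\phi_0:=0,\qquad\phi_1:=c_1\min\{1/S_0,\,1/b^2\}.
\]
Under both priors $u=S_0(p+u_0)+x$, where the $x_j$ are independent $N(0,b^2)$ for $j\in\sC$ and zero otherwise. Under prior $\ell$ we take $v=v_0-\phi_\ell q$. The errors have covariance
\[
\Sigma:=\tfrac12I+b^2(v_0v_0^\top-vv^\top)
\]
in the cohorts of $\sC$, and $\frac12I$ in the others. The eigenvalues of $\Sigma$ are within $3b^2\phi_1\le3c_1$ of $\frac12$, so Assumption \ref{as:subg} holds.

After integrating out $x$, the rows of $Y$ are independent and Gaussian. Those in $\sC$ have covariance $\frac12I+b^2v_0v_0^\top$ under both priors, and the others have covariance $\frac12I$. The two mean matrices differ by $\sqrt2S_0\phi_1$ in Frobenius norm. The Kullback--Leibler divergence is thus at most $2c_1^2$, and Pinsker's inequality gives (a) for estimators based on $Y$.

For (b), note that $\lambda(v)=\lambda^\circ+\phi_\ell v_0$. Put $z:=Ev_0$ and $\xi:=E\lambda(v)=Y\lambda(v)$, so that $Yv_0=u+z$. Define
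\[
\Phi:=\omega(Yv_0)^\top Y\lambda^\circ,\qquad\hat k:=k(Yv_0).
\]
Since $\omega(Yv_0)\perp Yv_0$, we have $\Phi=\xi^\top\omega(u+z)$ under both priors, while $\hat\tau^{OLS}=\xi^\top\omega(u)$. So \eqref{eq:plug} gives (b) with $\zeta_\ell=v_0^\top\Sigma\lambda(v)=(\frac12+b^2)\phi_\ell$. By \eqref{eq:lb2},
\begin{equation}\label{eq:lb3}
\mathcal R(\hat\bt)\ge c\min\{\varrho^2,\ J/S_0\}.
\end{equation}
Taking $\varrho=1$ gives the term in $J$ in part 1.

\paragraph{Step 5: Loadings that vary within cohorts.}
For $\bar\rho=0$, part 2 is \eqref{eq:lb1}. Otherwise take $\varrho=\bar\rho$ in Step 4 and draw the perturbation separately for each unit. That is, unit $i$ in cohort $j$ has loading $S_0(p+u_0)_j/\sqrt m$, plus an independent $N(0,b^2)$ term if $j\in\sC$.

The joint distribution of $(u,v,Y)$ is as in Step 4. The vectors $y_i$ are now independent and Gaussian, with the same covariances as the rows of $Y$ and with means divided by $\sqrt m$. The divergence for the unit-level data is therefore again at most $2c_1^2$, and (a) holds for all estimators. Moreover,
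\[
\rho^2\le\max\sum_jm(\theta_j'-\theta_j)^2\big/\|H_\sN u\|^2 .
\]
The numerator has mean at most $8Jb^2=8c_1^2\bar\rho^2S_0^2$, and the denominator is at least $9S_0^2/16$ when $\|x\|\le S_0/4$. For small $c_1$, requiring $\rho\le\bar\rho$ thus costs at most $1/16$ in probability, and (b) still holds. So \eqref{eq:lb3} holds for all estimators with $\varrho=\bar\rho$.

Next, keep this prior 0 and compare it with another alternative. The loadings are drawn in the same way, $v=v_0$, and the errors in $\sC$ have covariance
\[
\Sigma:=\tfrac12I+\zeta_1(v_0q^\top+qv_0^\top),\qquad\zeta_1:=c_1\min\{1,\,b/\sqrt n\}.
\]
Then $v_0^\top\Sigma\lambda(v)=\zeta_1$, and (b) holds as before with $\zeta_0=0$. The only change in the distribution of $y_i$ is that $v_0^\top y_i$ and $q^\top y_i$ become correlated, with squared correlation $\chi\le2\zeta_1^2/b^2\le2c_1^2/n$. Each unit contributes at most $-\frac12\log(1-\chi)\le\chi$ to the divergence, so (a) holds. Since $n=mJ$, \eqref{eq:lb2} gives
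\[
\mathcal R(\hat\bt)\ge c\min\{\bar\rho/\sqrt m,\ J/S_0\}.
\]
Together with \eqref{eq:lb1} and \eqref{eq:lb3}, this proves part 2.

\paragraph{Step 6: Unknown heteroskedasticity.}
It remains to obtain the term in $T$ in part 1. Label the cohorts so that $A_1=t_0$ and $J\in\sN$, and take $p=\be_1$. Put
\[
b:=c_1S_0/\sqrt T,\qquad\phi_0:=0,\qquad\phi_1:=c_1\min\{1/S_0,\,1/b^2\}.
\]
Under prior $\ell$, let $\gamma:=1+\phi_\ell$, $u=\gamma\be_1+\be_J$ and $v=S_0(q+v_0)+x$. Here the $x_t$ are independent $N(0,b^2/\gamma)$ for $t\in\sB$ and zero otherwise. The errors are independent across periods. Their variance is $\frac12$, except that for $t\in\sB$ it is $\frac12+b^2(1-\gamma)$ in cohort $1$ and $\frac12+b^2(1-1/\gamma)$ in cohort $J$. All these variances are within $c_1$ of $\frac12$.

Under both priors and for $t\in\sB$, the variables $Y_{1,t}$ and $Y_{J,t}$ have variance $\frac12+b^2$ and covariance $b^2$. So $Y$ is Gaussian with the same covariance matrix under both priors, and its eigenvalues are at least $\frac12$. The means differ by $\sqrt2S_0\phi_1$ in norm. This gives (a) for estimators based on $Y$.

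For (b), put $z:=E^\top\be_J$ and $\xi:=E^\top(\be_1-\gamma\be_J)=Y^\top(\be_1-\gamma\be_J)$, so that $Y^\top\be_J=v+z$. Define
\[
\Phi:=\be_1^\top Y\lambda(Y^\top\be_J),\qquad\hat k:=k'(Y^\top\be_J).
\]
Since $\lambda(Y^\top\be_J)\perp Y^\top\be_J$, we have $\Phi=\xi^\top\lambda(v+z)$. A direct computation gives
\[
\omega(u)=\be_1-\gamma\be_J+\frac{\phi_\ell}{|\sC|-1}\one_{\sC\setminus\{J\}} .
\]
Thus $\hat\tau^{OLS}$ equals $\xi^\top\lambda(v)$ plus a centered Gaussian term whose conditional standard deviation is at most $C\phi_1\le C/S_0$ when $\|x\|\le S_0/4$. The transposed version of \eqref{eq:plug} now gives (b), with $d\ge T/4$ and
\[
\zeta_\ell=-\gamma\bigl(\tfrac12+b^2(1-1/\gamma)\bigr)=-\tfrac12-(\tfrac12+b^2)\phi_\ell .
\]
By \eqref{eq:lb2}, $\mathcal R(\hat\bt)\ge c\min\{1,T/S_0\}$. Together with Step 4, this proves part 1. \qed

\end{document}
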